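\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\bf\Large Stable Image Reconstruction via Power-Scale Variation
Minimization: A Short Proof by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we give a short, self-contained proof of the theorem of Li,
Chen, Ge, Huo, and Yang that minimizing the power-scale variation
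PSV$_{a,p}$ stably recovers an image and its gradient under the restricted
isometry property (RIP). The known proof writes the tail of the error as a
convex combination of sparse vectors and averages over pairs of them. We
round the tail to one sparse vector instead. The argument works, for every
$a$, under the sharp condition $\delta_{2s}<\delta_p$, which is weaker than
the original one. We also show that two of the four explicit constants in the
original gradient estimates are too small as printed, and prove those
estimates with these two constants corrected by a factor of at most $4$.
\end{abstract}

\noindent{\small 2020 {\it Mathematics Subject Classification}. Primary
94A08; Secondary 90C26, 94A12.\\
{\it Key words and phrases.} image reconstruction, power-scale variation,
restricted isometry property, pipage rounding, Haar wavelet.}

\tableofcontents

\section{Introduction}

Since the work of Rudin, Osher, and Fatemi \cite{ROF}, images have been
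restored by penalizing their gradients. The total variation (TV) does so with
the $\ell_1$ norm. Nonconvex penalties can succeed under weaker assumptions on
the measurements, but sharp guarantees for them have had much longer proofs.
Our purpose is to shorten one such proof.

\subsection{Image Reconstruction via Restricted Isometries}

We treat matrices as vectors, and call a vector \emph{$k$-sparse} if at most
$k$ of its entries are nonzero. The following notion is due to Cand\`es and
Tao \cite{CT05}.

\begin{definition}
The \emph{restricted isometry constant} $\delta_k=\delta_k(\A)$ of a linear
operator $\A$ is the least $\delta\ge0$ such that every $k$-sparse $z$ satisfies
\begin{equation}\label{eq-RIP}
(1-\delta)\|z\|_2^2\le\|\A z\|_2^2\le(1+\delta)\|z\|_2^2.
\end{equation}
\end{definition}

For $\ell_1$ minimization, Cai and Zhang \cite{CZ14} obtained the sharp
recovery condition $\delta_{2s}<1/\sqrt2$. For $\ell_p$ minimization with
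$p\in(0,1]$, Zhang and Li \cite{ZL19} obtained the sharp condition
$\delta_{2s}<\delta_p$, where $\delta_p$ is the number recalled in Subsection
\ref{ss-main}. Examples of failure go back to Davies and Gribonval
\cite{DG09}. For images, Needell and Ward \cite{NW13} proved the stability of
TV minimization, and Huo et al.\ \cite{HCGN22} treated the transformed TV.

Li, Chen, Ge, Huo, and Yang \cite{LCGHY} extended the last two results to the
\emph{power-scale variation} $\|Z\|_{\mathrm{PSV}_{a,p}}:=P(\nabla Z)$. Here
$a\in(0,\infty)$, $p\in(0,1]$, and $P$ is the penalty from \cite{LCGY},
$$
P(z):=\sum_j\rho(z_j),\qquad \rho(r):=\frac{(a+1)|r|^p}{a+|r|^p}.
$$
Their main result \cite[Theorem 2.6]{LCGHY} is the stable recovery of the
gradient when $\delta_{2s}<\overline\delta$, where $\overline\delta<\delta_p$
and $\overline\delta\to\delta_p$ as $a\to\infty$. From it they deduce the
stable recovery of the image \cite[Theorem 2.9]{LCGHY}.

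\subsection{Motivations}

The proof in \cite{LCGHY} follows \cite{ZL19}, the only earlier route to the
sharp bound for $p<1$ that we know. The tail of the error is written as a
convex combination of sparse vectors with a controlled second moment, by an
$\ell_p$ version of the lemma in \cite{CZ14,XX13}. The RIP is then applied to
three families of vectors, one of them indexed by pairs, which are linked by a
quadratic identity. An interpolation inequality, a maximization over the
$\ell_2$ norm of the tail, and a lemma on ordered sequences from \cite{CZ13}
complete the gradient estimate. The passage to the image uses the strong
Sobolev inequality of \cite{NW13}, whose proof rests on the weak-$\ell_1$
theorem of Cohen, DeVore, Petrushev, and Xu \cite{CDPX}.

Our starting point is that the quadratic form
$\|\A z\|_2^2-(1+\delta_{2s})\|z\|_2^2$ is concave in every $2$-sparse
direction. A function with this quadratic part can be kept from increasing
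while the tail is made sparse, two coordinates at a time. It then suffices to
test the RIP on the one sparse vector so obtained.

\subsection{Contributions}

We prove both recovery theorems without quoting any recovery result,
decomposition lemma, or wavelet estimate. The main points are the following.
\begin{itemize}
\item[(i)] The gradient estimate comes from one rounding, one polarization of
\eqref{eq-RIP}, and the arithmetic--geometric mean inequality (Proposition
\ref{prop-key}). These replace the convex combination, the quadratic
identity, the interpolation, the maximization, and the sequence lemma.
\item[(ii)] The strong Sobolev inequality gets a direct proof that does not
need \cite{CDPX} (Lemma \ref{lem-sob}).
\item[(iii)] The hypothesis improves to $\delta_{2s}<\delta_p$, which is sharp
for each fixed $a$. For $a=p=1$, the bound rises from $1/\sqrt3$ to $1/\sqrt2$.
\item[(iv)] We do not obtain the printed values of the constants $C_1$ and
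$C_3$ in \cite[Theorem 2.6]{LCGHY} in all cases, and no proof can: Theorem
\ref{thm-sharp}(ii) gives a counterexample. We obtain that theorem with $C_1$
and $C_3$ multiplied by at most $4$, and with $C_2$ and $C_4$ as printed
(Corollary \ref{cor-source}).
\end{itemize}

Several ideas are borrowed. Lemma \ref{lem-round} is the pipage rounding of
Ageev and Sviridenko \cite{AS04}. The two vectors in our polarization have
the same coefficients, up to scaling, as two of the three families in the
identity that \cite{LCGHY} uses after \cite{ZL19}. The comparison of $P$ with
$\|\cdot\|_p^p$ follows Gribonval and Nielsen \cite{GN07}. Bounding Haar
coefficients one level at a time is classical, and Cai and Xu \cite{CX15} used
it for TV minimization with Gaussian measurements. The splitting into blocks
is from \cite{CRT06}. Our examples use projections of the kind found in
\cite{DG09,ZL19} and \cite[Theorem 2.8]{LCGHY}. What we believe to be new is
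the use of the function \eqref{eq-F}, which allows rounding to replace
averaging.

\subsection{Organization and Notation}

Section \ref{s-main} contains two lemmas, the results, and their proofs, in
that order. Section \ref{s-con} concludes. Statement numbers in \cite{LCGHY}
refer to its version of June 2026.

We fix $a\in(0,\infty)$ and $p\in(0,1]$ and put $\kappa:=\frac{a+1}a$. All
norms are entrywise. For a vector $z$, we write $z_S$ for its restriction to
an index set $S$, extended by zero, and $z_s$ for its restriction to $s$
entries of largest modulus. For $Z\in\R^{N\times N}$, let
$$
(\partial_1Z)_{i,j}:=Z_{i+1,j}-Z_{i,j},\quad
(\partial_2Z)_{i,j}:=Z_{i,j+1}-Z_{i,j},\quad
\nabla Z:=[\partial_1Z,(\partial_2Z)^T]\in\R^{(N-1)\times2N}.
$$
This is the gradient of \cite{LCGHY} without its padding zeros. The operators
$\A^0$ and $\A_0$ of \cite{LCGHY} apply $\A$ to the last and to the first
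$N-1$ rows of a matrix. Thus the measurement $(\A^0-\A_0)([Z,Z^T])$ used there
equals $\A(\nabla Z)$.

\section{Stable PSV$_{a,p}$ Reconstruction Using Rounding}\label{s-main}

\subsection{Preliminaries}

The even function $\rho$ is strictly increasing and concave on $[0,\infty)$,
with $\rho(0)=0$ and $\rho(1)=1$. Hence $P$ is subadditive. Moreover,
\begin{equation}\label{eq-q}
\rho(r)=q(|r|)\,|r|^p,\quad\text{where } q(r):=\frac{a+1}{a+r^p}
\text{ is decreasing},\quad q(0)=\kappa,\quad q(1)=1.
\end{equation}

\begin{lemma}\label{lem-round}
Let $J$ be a finite set, $s\in\mathbb N$, and $f:\R^J\to\R$ be concave on
every line with a $2$-sparse direction. If $\theta\in[0,1]^J$ and
$\sum_j\theta_j\le s$, then $f(\mathbf 1_S)\le f(\theta)$ for some
$S\subset J$ with $|S|\le s$.
\end{lemma}

\begin{proof}
Suppose that two coordinates $\theta_i,\theta_j$ lie in $(0,1)$. The line
through $\theta$ in the direction $e_i-e_j$ meets the cube in a segment. By
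concavity, $f\le f(\theta)$ at one of its endpoints. That endpoint has the
same coordinate sum and fewer fractional coordinates. Repeat until at most one
fractional coordinate remains. If one does, then at most $s-1$ coordinates
equal $1$, and concavity in that coordinate lets us move it to $0$ or $1$
without increasing $f$.
\end{proof}

The next lemma is needed only to pass from the gradient to the image. Let
$N=2^n$. For each level $\ell\in\{0,\dots,n-1\}$, divide the pixels into
$4^\ell$ squares of side $L=2^{n-\ell}$. Each square supports three Haar
images. They equal $\pm1/L$ on its four quadrants, with the sign patterns
$$
\begin{pmatrix}+&+\\-&-\end{pmatrix},\qquad
\begin{pmatrix}+&-\\-&+\end{pmatrix},\qquad
\begin{pmatrix}+&-\\+&-\end{pmatrix}.
$$
Together with the constant image $1/N$, these form an orthonormal basis. Let
$\mathcal H$ map an image to its coefficients in this basis.

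\begin{lemma}\label{lem-sob}
Let $N=2^n$, $2s\le N^2$, and $\B$ be a linear operator on $\R^{N\times N}$
with $\delta':=\delta_{2s}(\B\mathcal H^{-1})<1$. Then, for any image $D$,
$$
\sqrt{1-\delta'}\,\|D\|_2\le\|\B D\|_2
+\log_2\left(\frac{4N^2}s\right)\frac{\|\nabla D\|_1}{\sqrt s}.
$$
\end{lemma}

\begin{proof}
Fix a square of side $L$, and let $V_i$ be the sum of $|\partial_iD|$ over the
adjacent pairs of pixels inside it. Each of its first two Haar coefficients is
$1/L$ times a signed sum of differences $D_{i,j}-D_{i+L/2,j}$. There are $L/2$
of these in each column of the square, each at most the variation of $D$ along
that column. So both coefficients have modulus at most $V_1/2$. Likewise, the
third has modulus at most $V_2/2$. Hence the coefficients of any one level
have $\ell_1$ norm at most $\|\nabla D\|_1$.

Let $m:=\lfloor\log_4s\rfloor$, and let $\gamma_0$ be the part of
$\mathcal HD$ coming from the constant and the levels below $m$. It is
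$4^m$-sparse, hence $s$-sparse. Sort the other coefficients by decreasing
modulus and cut them into blocks $\gamma_1,\gamma_2,\dots$ of size $s$, the
last possibly shorter. For $j\ge1$ we have
$\|\gamma_{j+1}\|_2\le\|\gamma_j\|_1/\sqrt s$, so
$$
T:=\sum_{j\ge2}\|\gamma_j\|_2\le(n-m)\frac{\|\nabla D\|_1}{\sqrt s}
\le\frac12\log_2\left(\frac{4N^2}s\right)\frac{\|\nabla D\|_1}{\sqrt s}.
$$
By \eqref{eq-RIP},
$\sqrt{1-\delta'}\,\|\gamma_0+\gamma_1\|_2\le\|\B D\|_2+\sqrt{1+\delta'}\,T$.
The lemma follows since $\|D\|_2\le\|\gamma_0+\gamma_1\|_2+T$ and
$\sqrt{1-\delta'}+\sqrt{1+\delta'}\le2$.
\end{proof}

\subsection{Stable Reconstruction under the Sharp RIP Condition}\label{ss-main}

Fix any $\mu>0$ such that
\begin{equation}\label{eq-mu}
p\mu^{2/p}+2\mu\le2-p,\qquad\text{and put}\qquad d:=\frac\mu{2-p-\mu}\in(0,1).
\end{equation}
Two choices matter. The largest one, $\mu=\zeta_0$, gives equality in
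\eqref{eq-mu}, and its $d$ is the bound $\delta_p$ of \cite{ZL19}. The choice
of \cite{LCGHY} is the positive solution $\mu=\overline\mu_0$ of
$\kappa p\mu^{2/p}+2\mu=2-p$, and its $d$ is $\overline\delta$. Since
$\kappa>1$, we have $\overline\mu_0<\zeta_0$ and $\overline\delta<\delta_p$.

For $\delta\in[0,d)$, let $\lambda:=(1-p)d$,
$\nu:=\frac{(2-p)\delta}{1+\delta}$, and
\begin{equation}\label{eq-C}
C:=\frac{d(1-\lambda)\sqrt{1+\delta}}{d-\delta}+\sqrt{\frac{d\lambda}{d-\delta}},
\qquad
\widetilde C:=\frac{p\,d^2(1+\delta)\,\nu^{2/p-1}}{2(d-\delta)}.
\end{equation}
When $\mu=\overline\mu_0$, these are exactly the constants $C$ and
$\widetilde C$ of \cite[Theorem 2.6]{LCGHY}, because
$1-\lambda=\frac{(2-p)(1-\mu)}{2-p-\mu}$.

The reconstruction procedure is that of \cite{LCGHY}. Let
$X\in\R^{N\times N}$, let $\M$ be linear, and let $y=\M(X)+\xi$ with
$\|\xi\|_2\le\epsilon$. Choose $\beta>0$ such that
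\begin{equation}\label{eq-beta}
P(\nabla X/\beta)\le\tfrac12.
\end{equation}
If $\nabla X$ has $k\ge1$ nonzero entries, the condition
$a\beta^p\ge[2(a+1)k-1]\|\nabla X\|_\infty^p$ of \cite[(2.9)]{LCGHY} makes
each of them contribute at most $\frac1{2k}$, and so implies \eqref{eq-beta}.
Put $\widehat X:=\beta\widehat X_\beta$, where $\widehat X_\beta$ is any
solution of
\begin{equation}\label{eq-min}
\min_{Z\in\R^{N\times N}}P(\nabla Z)\quad\text{subject to}\quad
\|\M(Z)-y/\beta\|_2\le\epsilon/\beta.
\end{equation}
Finally, let $\sigma:=\|\nabla X-(\nabla X)_s\|_p^p$. We begin with the gradient.

\begin{theorem}\label{thm-grad}
Let $1\le s<N(N-1)$, and let $\A$ be a linear operator on
$\R^{(N-1)\times2N}$ with $\delta:=\delta_{2s}(\A)<d$. Let
$\M(Z):=\A(\nabla Z)$ or, more generally, $\M(Z):=(\A(\nabla Z),\B Z)$ with
$\B$ linear. Then
$$
\|\nabla X-\nabla\widehat X\|_2\le\sqrt2\,E\qquad\text{and}\qquad
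\|\nabla X-\nabla\widehat X\|_1\le2\sqrt s\,E,
$$
where
$$
E:=2C\epsilon+\frac{4\kappa}p\big(1+\widetilde C\big)
\frac{\beta^{1-p}\sigma}{s^{1-p/2}}.
$$
\end{theorem}

In the form used in \cite{LCGHY}, this reads as follows.

\begin{corollary}\label{cor-source}
In Theorem \ref{thm-grad}, take $d=\overline\delta$. With
$\Lambda_r:=(1+\kappa^{r/p})^{p/r}$, put
$$
C_1:=(2\kappa)^p(1+\Lambda_2\widetilde C^p),\quad C_2:=\Lambda_2(2C)^p,\quad
C_3:=(2\kappa)^p(1+\Lambda_1\widetilde C^p),\quad C_4:=\Lambda_1(2C)^p,
$$
and $\Gamma:=\big(\frac4p\,s^{-(1-p)/2}\big)^p$. Then $\Gamma\le4$ and
\begin{align}
\|\nabla X-\nabla\widehat X\|_2^p&\le\Gamma C_1\max\left\{
\left(\frac{\beta^{1-p}\sigma}{\sqrt s}\right)^p,
\frac{(2\kappa)^{1-p}\sigma}{s^{1-p/2}}\right\}+C_2\epsilon^p,\label{eq-s2}\\
\|\nabla X-\nabla\widehat X\|_1^p&\le\Gamma C_3\max\left\{
\left(\beta^{1-p}\sigma\right)^p,
\frac{(2\kappa)^{1-p}\sigma}{s^{1-p}}\right\}+C_4s^{p/2}\epsilon^p.\label{eq-s1}
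\end{align}
\end{corollary}

The assertion of \cite[Theorem 2.6]{LCGHY} is \eqref{eq-s2} and \eqref{eq-s1}
with $1$ in place of $\Gamma$. The corollary gives exactly this when
$\sigma=0$ or $s^{1-p}\ge16/p^2$. The next theorem shows that it cannot hold
in general, and that $\delta_p$ cannot be enlarged. It is not used in the
recovery proofs.

\begin{theorem}\label{thm-sharp}
Let $\M(Z):=\A(\nabla Z)$ and $\epsilon=0$.
\begin{itemize}
\item[\rm(i)] For any $a$, $p$, and $\eta>0$, there are $N$, $s$, an operator
$\A$ with $\delta_{2s}<\delta_p+\eta$, and an image $X$ with $s$-sparse
gradient such that $\nabla\widehat X\ne\nabla X$ for all large $\beta$.
\item[\rm(ii)] For $p=1$ and all large $a$, there are $N=2^n$, $s$, an
operator $\A$ with $\delta_{2s}<\overline\delta$, and an image $X$ such that,
for all large $\beta$, both \eqref{eq-s2} and \eqref{eq-s1} fail with $1$ in
place of $\Gamma$.
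\end{itemize}
\end{theorem}

We end with the recovery of the image itself.

\begin{theorem}\label{thm-image}
Let $N=2^n$ and $2s+1<N^2$. Let $\M(Z):=(\A(\nabla Z),\B Z)$, where
$\delta:=\delta_{2s}(\A)<d$ and $\delta':=\delta_{2s}(\B\mathcal H^{-1})<1$.
Then, with $E$ as in Theorem \ref{thm-grad},
$$
\|X-\widehat X\|_2\le\frac{2\epsilon+2E\log_2(4N^2/s)}{\sqrt{1-\delta'}}
\le C_0\log\left(\frac{N^2}s\right)
\left[\frac{\beta^{1-p}\sigma}{\sqrt s}+\epsilon\right],
$$
where $C_0$ depends only on $a$, $p$, $d$, $\delta$, and $\delta'$.
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] With $d=\overline\delta$, Theorem \ref{thm-image} gives
\cite[Theorem 2.9]{LCGHY}, with $C_0$ independent of $N$ and $s$. The
dependence of $C_0$ on $\B$ is not listed there, but it is unavoidable: if
$\B=t\mathcal H$ with $t\in(0,1)$, $X=0$, and $y=0$, then a constant image of
norm $\epsilon/t$ is a possible $\widehat X$.
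\item[(ii)] The error in $C_1$ and $C_3$ comes from \cite[Lemma 2.2]{LCGHY},
whose second-moment bound has $\|u\|_\infty^p$ where $\alpha^p$ is needed.
Indeed, take $p=s=1$, $\alpha=2$, and $u=(1,1)$ there. Any convex combination
$u=\sum_i\lambda_iv_i$ of $1$-sparse vectors has
$\sum_i\lambda_i\|v_i\|_2^2\ge(\sum_i\lambda_i\|v_i\|_1)^2\ge4$, whereas the
stated bound is $2$.
\end{itemize}
\end{remark}

\subsection{Proofs of Theorems \ref{thm-grad}, \ref{thm-sharp}, and \ref{thm-image}}

The RIP of $\A$ enters only through the following proposition.

\begin{proposition}\label{prop-key}
Let $\delta:=\delta_{2s}(\A)<d$. For a vector $h\ne0$, put $u:=h_s$, $v:=h-u$,
$$
t:=\|u\|_2,\qquad\text{and}\qquad R:=\max\big\{t,\ s^{1/2-1/p}\|v\|_p\big\}.
$$
Then $\|h\|_2\le\sqrt2\,R$, $\|h\|_1\le2\sqrt s\,R$, and
\begin{equation}\label{eq-key}
R\le C\|\A h\|_2+\frac2p\big(1+\widetilde C\big)R^{1-p}(R^p-t^p).
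\end{equation}
\end{proposition}

\begin{proof}
By homogeneity, assume that $R=\sqrt s$. Then
\begin{equation}\label{eq-v}
\|v\|_\infty\le t/\sqrt s\le1\qquad\text{and}\qquad\sum_j|v_j|^p\le s=R^2.
\end{equation}
Thus each of $\|u\|_2^2$, $\|u\|_1$, $\|v\|_2^2$, and $\|v\|_1$ is at most
$s$, which gives the first two claims.

\emph{Step 1: rounding.} Let $w_j:=v_j/|v_j|^p$ on the support $J$ of $v$, and
$w_j:=0$ elsewhere. Define
\begin{equation}\label{eq-F}
F(z):=\langle\A(u+z),\A(u+\lambda z)\rangle-\lambda(1+\delta)\|z\|_2^2
+c\langle w,z\rangle,\qquad c:=\frac{\delta(d+\lambda)^2}{2d}.
\end{equation}
The quadratic part of $F$ is $\lambda[\|\A z\|_2^2-(1+\delta)\|z\|_2^2]$,
which is nonpositive for $2$-sparse $z$. By \eqref{eq-v}, Lemma
\ref{lem-round} therefore applies to $\theta\mapsto F((\theta_jw_j)_j)$ at the
point $\theta_j=|v_j|^p$. It gives $z=w_S$, with $S\subset J$ and $|S|\le s$,
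such that $F(z)\le F(v)$.

\emph{Step 2: a lower bound for $F(z)$.} The vectors $f:=u+z$ and
$g:=u+\lambda z$ are supported in a common set of at most $2s$ indices.
Applying \eqref{eq-RIP} to $df+g$ and $df-g$ and subtracting, we get
$$
\langle\A f,\A g\rangle\ge\langle f,g\rangle
-\frac\delta{2d}\left(d^2\|f\|_2^2+\|g\|_2^2\right).
$$
Insert this in \eqref{eq-F}, using $\langle u,z\rangle=0$ and
$\langle w,z\rangle=\|z\|_2^2$. The coefficient of $\|z\|_2^2$ is
$\lambda-\frac{\delta(d^2+\lambda^2)}{2d}-\lambda(1+\delta)+c=0$, so
\begin{equation}\label{eq-low}
F(z)\ge\left[1-\frac{\delta(1+d^2)}{2d}\right]t^2.
\end{equation}

\emph{Step 3: an upper bound for $F(v)$.} The arithmetic--geometric mean
inequality with weights $\frac{2-2p}{2-p}$ and $\frac p{2-p}$ gives, for $r\ge0$,
$$
(2-p)\nu r^{2-p}-2(1-p)r^2\le p\nu^{2/p-1}r^p.
$$
Multiplied by $d(1+\delta)/2$, this becomes
$$
cr^{2-p}-\lambda(1+\delta)r^2\le\omega r^p,\qquad\text{where}\quad
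\omega:=\frac p2\,d(1+\delta)\nu^{2/p-1}=\Big(1-\frac\delta d\Big)\widetilde C.
$$
Sum over $r=|v_j|$ and use \eqref{eq-v}. With $e:=\|\A h\|_2$ and
$u+\lambda v=(1-\lambda)u+\lambda h$, we obtain
\begin{equation}\label{eq-up}
F(v)\le\langle\A h,\A(u+\lambda v)\rangle+\omega R^2
\le(1-\lambda)\sqrt{1+\delta}\,eR+\lambda e^2+\omega R^2.
\end{equation}

\emph{Step 4: comparison.} Since $\mu=\frac{(2-p)d}{1+d}$, we have $\nu<\mu$,
and \eqref{eq-mu} says that $p\mu^{2/p-1}\le\frac{1-d}d$. Hence
$$
\omega\le\frac{d(1+\delta)\nu}{2\mu}\,p\mu^{2/p-1}
=\frac{\delta(1+d)}2\,p\mu^{2/p-1}\le\frac{\delta(1-d^2)}{2d}.
$$
So the bracket in \eqref{eq-low} is at least $1-\delta/d+\omega$. Comparing
with \eqref{eq-up} and dividing by $1-\delta/d$, we find that
$$
t^2\le\frac{d(1-\lambda)\sqrt{1+\delta}}{d-\delta}\,eR
+\frac{d\lambda}{d-\delta}\,e^2+\widetilde C(R^2-t^2).
$$
If $R\le Ce$, then \eqref{eq-key} is clear. Otherwise
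$e\sqrt{d\lambda/(d-\delta)}\le R$, so the first two terms on the right add up
to at most $CeR$. Therefore
$$
R^2\le CeR+\big(1+\widetilde C\big)(R^2-t^2).
$$
The convexity of $r\mapsto r^{2/p}$ gives
$R^2-t^2\le\frac2pR^{2-p}(R^p-t^p)$, and \eqref{eq-key} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-grad}]
Let $x:=\nabla X/\beta$, $\widehat x:=\nabla\widehat X/\beta$, and
$h:=\widehat x-x$. We may assume that $h\neq0$. Define $u$, $v$, $t$, and $R$
as in Proposition \ref{prop-key}. Since $X/\beta$ is feasible in
\eqref{eq-min}, we have $\|\A h\|_2\le2\epsilon/\beta$ and
$P(\widehat x)\le P(x)\le\frac12$. Thus $P(h)\le1$ and $\|h\|_\infty\le1$. By
\eqref{eq-q}, $R^p\le\|h\|_p^p\le P(h)\le1$.

Let $S$ be the support of $x_s$. Subadditivity and $P(\widehat x)\le P(x)$ give
$$
P(h_{S^\complement})\le P(\widehat x_{S^\complement})+P(x_{S^\complement})
\le P(x_S)-P(\widehat x_S)+2P(x_{S^\complement})
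\le P(h_S)+2\kappa\beta^{-p}\sigma.
$$
Since $u$ holds the $s$ largest entries of $h$, it follows that
$P(v)\le P(u)+2\kappa\beta^{-p}\sigma$. Put $q_0:=q(\|v\|_\infty)\ge1$. As $q$
is decreasing, $P(v)\ge q_0\|v\|_p^p$ and $P(u)\le q_0\|u\|_p^p$. By this and
H\"older's inequality,
$$
\|v\|_p^p\le\|u\|_p^p+2\kappa\beta^{-p}\sigma
\le s^{1-p/2}t^p+2\kappa\beta^{-p}\sigma.
$$
Hence $R^p-t^p\le2\kappa\beta^{-p}\sigma/s^{1-p/2}$. Now \eqref{eq-key} and
$R\le1$ yield $\beta R\le E$. The two norm bounds of Proposition
\ref{prop-key} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-source}]
The function $(4/p)^p$ increases on $(0,1]$, so $\Gamma\le4$. By the
subadditivity of $r\mapsto r^p$,
$$
E^p\le(2C)^p\epsilon^p+2^{-p}\,\Gamma\,(2\kappa)^p\big(1+\widetilde C^p\big)
\left(\frac{\beta^{1-p}\sigma}{\sqrt s}\right)^p.
$$
It remains to use Theorem \ref{thm-grad}, $\Lambda_2\ge2^{p/2}$, and
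$\Lambda_1\ge2^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-image}]
For $D:=X-\widehat X$, feasibility gives $\|\B D\|_2\le2\epsilon$, and Theorem
\ref{thm-grad} gives $\|\nabla D\|_1\le2\sqrt s\,E$. The first inequality now
follows from Lemma \ref{lem-sob}. The second holds because $N^2/s>2$ and
$s^{1-p/2}\ge\sqrt s$.
\end{proof}

The recovery theorems are now proved, and only the examples remain.

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
Let $m>k\ge1$ be integers, $b>1$, and $s:=4k$. For $N=2^n$ large, choose $k+m$
pairwise nonadjacent interior pixels. Let the image $Y$ equal $b$ at $k$ of
them, $1$ at the other $m$, and $0$ elsewhere. Then $\nabla Y$ has $4k$
entries of modulus $b$, $4m$ of modulus $1$, and no other nonzero entries. Put
$$
\delta:=\frac{k(b^2+1)}{kb^2+2m-k},
$$
and let $\A$ be $\sqrt{1+\delta}$ times the orthogonal projection onto
$(\nabla Y)^\perp$. Over $2s$-sparse unit vectors $z$, the maximum of
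$\langle z,\nabla Y\rangle^2/\|\nabla Y\|_2^2$ is
$\frac{k(b^2+1)}{kb^2+m}=\frac{2\delta}{1+\delta}$. Hence
$\delta_{2s}(\A)=\delta$. Note also that $\M(Y)=0$ and that, by \eqref{eq-q},
\begin{equation}\label{eq-lim}
\beta^pP(z/\beta)\to\kappa\|z\|_p^p\quad\text{as }\beta\to\infty.
\end{equation}

(i) Take $b:=\zeta_0^{-1/p}$, $k$ large, and $m$ the largest integer below
$k/\zeta_0$. Let $X$ keep only the $k$ pixels of $Y$ of height $b$. Then
$\nabla X$ is $s$-sparse and $\|\nabla(X-Y)\|_p^p=4m<4kb^p=\|\nabla X\|_p^p$.
By \eqref{eq-lim}, $\nabla\widehat X\ne\nabla X$ for large $\beta$. Finally,
since $p\zeta_0^{2/p}=2-p-2\zeta_0$, as $k\to\infty$,
$$
\delta\to\frac{1+\zeta_0^{2/p}}{1+\zeta_0^{2/p}(2/\zeta_0-1)}
=\frac{\zeta_0}{2-p-\zeta_0}=\delta_p.
$$

(ii) Take $p=1$, $k=2$, $m=6$, and $b=2.1$, so that $s=8$ and
$\delta=541/941<0.575$. Here $\overline\delta=(1+\kappa)^{-1/2}$ and
$\widetilde C=\delta\overline\delta^{\,2}/[2(\overline\delta-\delta)]$. As
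$a\to\infty$, we have $\kappa\to1$, $\overline\delta\to1/\sqrt2$, and
$\widetilde C$ tends to a limit below $1.09$. So, for large $a$,
$$
\delta<\overline\delta,\qquad C_1<5.1,\qquad C_3<6.4.
$$
Let $X$ keep the two pixels of $Y$ of height $b$ and one of height $1$, so
that $\sigma=4$. The gradients of the feasible images in \eqref{eq-min} are
$\nabla(X-\tau Y)/\beta$ with $\tau\in\R$. The objective is
$$
8\rho\big((1-\tau)b/\beta\big)+4\rho\big((1-\tau)/\beta\big)+20\rho(\tau/\beta).
$$
It is concave on $[0,1]$ and increases away from this interval, so its minimum
is attained at $\tau=0$ or $\tau=1$. Since $20<8b+4$, \eqref{eq-lim} shows
that it is attained at $\tau=1$ for large $\beta$. Thus we may take
$\widehat X=X-Y$, and then
$$
\|\nabla X-\nabla\widehat X\|_2=\sqrt{59.28}>5.4\,\frac\sigma{\sqrt s},\qquad
\|\nabla X-\nabla\widehat X\|_1=40.8=10.2\,\sigma.
$$
With $1$ in place of $\Gamma$, the right-hand sides of \eqref{eq-s2} and
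\eqref{eq-s1} are $C_1\sigma/\sqrt s$ and $C_3\sigma$, so both inequalities fail.
\end{proof}

\section{Conclusions}\label{s-con}

The stability of PSV$_{a,p}$ minimization follows from comparing one quadratic
function at two points: the tail of the error and a sparse rounding of it.
Together with a level-by-level bound on Haar coefficients, this proves the
gradient and image theorems of \cite{LCGHY} from first principles, with a
necessary correction of two constants. It also shows that the RIP threshold,
uniformly in the sparsity and the normalization, is $\delta_p$ for every
value of $a$.

\begin{thebibliography}{99}

\bibitem{AS04} A. A. Ageev and M. I. Sviridenko, Pipage rounding: a new method
of constructing algorithms with proven performance guarantee, J. Comb. Optim.
8 (2004), 307--328.

\bibitem{CX15} J.-F. Cai and W. Xu, Guarantees of total variation minimization
for signal recovery, arXiv:1301.6791.

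\bibitem{CZ13} T. Cai and A. Zhang, Sharp RIP bound for sparse signal and
low-rank matrix recovery, Appl. Comput. Harmon. Anal. 35 (2013), 74--93.

\bibitem{CZ14} T. Cai and A. Zhang, Sparse representation of a polytope and
recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory
60 (2014), 122--132.

\bibitem{CRT06} E. J. Cand\`es, J. K. Romberg and T. Tao, Stable signal
recovery from incomplete and inaccurate measurements, Comm. Pure Appl. Math.
59 (2006), 1207--1223.

\bibitem{CT05} E. J. Cand\`es and T. Tao, Decoding by linear programming, IEEE
Trans. Inform. Theory 51 (2005), 4203--4215.

\bibitem{CDPX} A. Cohen, R. DeVore, P. Petrushev and H. Xu, Nonlinear
approximation and the space $BV(\R^2)$, Amer. J. Math. 121 (1999), 587--628.

\bibitem{DG09} M. E. Davies and R. Gribonval, Restricted isometry constants
where $\ell^p$ sparse recovery can fail for $0<p\le1$, IEEE Trans. Inform.
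Theory 55 (2009), 2203--2214.

\bibitem{GN07} R. Gribonval and M. Nielsen, Highly sparse representations from
dictionaries are unique and independent of the sparseness measure, Appl.
Comput. Harmon. Anal. 22 (2007), 335--355.

\bibitem{HCGN22} L. Huo, W. Chen, H. Ge and M. K. Ng, Stable image
reconstruction using transformed total variation minimization, SIAM J. Imaging
Sci. 15 (2022), 1104--1139.

\bibitem{LCGHY} Z. Li, W. Chen, H. Ge, L. Huo and D. Yang, Stable image
reconstruction via two-parameter power-scale variation minimization,
arXiv:2606.23083.

\bibitem{LCGY} Z. Li, W. Chen, H. Ge and D. Yang, A novel two-parameter
penalty: relaxation degree analysis and sparse signal recovery,
arXiv:2603.09722.

\bibitem{NW13} D. Needell and R. Ward, Stable image reconstruction using total
variation minimization, SIAM J. Imaging Sci. 6 (2013), 1035--1058.

\bibitem{ROF} L. Rudin, S. Osher and E. Fatemi, Nonlinear total variation
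based noise removal algorithms, Phys. D 60 (1992), 259--268.

\bibitem{XX13} G. Xu and Z. Xu, On the $\ell_1$-norm invariant convex
$k$-sparse decomposition of signals, arXiv:1305.6021.

\bibitem{ZL19} R. Zhang and S. Li, Optimal RIP bounds for sparse signals
recovery via $\ell_p$ minimization, Appl. Comput. Harmon. Anal. 47 (2019),
566--584.

\end{thebibliography}
\end{document}
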